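# Matching Optimal Cluster Assignments by Splitting in Transition-Independent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who controls a transition-independent Markov decision process (TI-MDP) through clusters of agents can gain freedom by splitting a cluster in two. This work asks how many clusters a single sequence of splits must create to do as well as the best $k$-cluster assignment, for every $k$. We show that $k^4$ clusters always suffice. The exponent 4 cannot be lowered, even for non-interacting agents with two signals and submodular cluster values. If each $k$ need only be matched with probability $p$, the optimal exponent is exactly $(1+p)^{1+p}/p^p$. For non-interacting agents, that exponent also secures a fraction $p$ of the optimal value deterministically, and this is asymptotically best as $p\to0$ and as $p\to1$. For interacting agents, every positive fraction requires exponent 4. Finally, we find the exact worst-case ratio of the greedy splitting algorithm of Fiscko, Kar and Sinopoli on non-interacting agents. With $k$ clusters it guarantees only a $(\log_2k+O(1))/k$ fraction of the optimum, and it needs exponentially many clusters to guarantee a constant fraction.

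## 1. Introduction

Large populations are usually steered in groups. A utility posts one tariff per customer class, and the operator of a robot swarm sends one command per radio channel. As the operator's resources grow, it is natural to subdivide the existing groups rather than redraw them. Each early division then constrains all later ones.

### 1.1 Cluster-Based Control

Fiscko, Kar and Sinopoli [1] model such a population as a TI-MDP in which a central planner (CP) sends one signal to each cluster. The optimal value depends on the assignment of agents to clusters, and the CP would like the best assignment of a given size. When the agents do not interact, this is a segmentation problem in the sense of [2], with a control policy as the decision for each segment.

### 1.2 Splitting Methods

The method proposed in [1], called GSA-R, starts from one cluster and repeatedly makes the most valuable split. It is adapted from an algorithm for monotone submodular minimization with ratio $2-2/k$ [3], a ratio known to be tight [4]. As observed in [1], that guarantee does not transfer to maximization. It is therefore unknown how long the CP must keep splitting, either greedily or with full foresight.

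**Our objective is to determine how many clusters a sequence of splits needs in order to catch up with the optimal $k$-cluster assignment.**

### 1.3 Our Contributions

For $0<p\le1$, define
$$\beta(p)=\frac{(1+p)^{1+p}}{p^p}.$$
This function increases continuously from $\beta(0^+)=1$ to $\beta(1)=4$. We prove the following.

1. Matching the optimal $k$-cluster value with probability $p$ takes $O(k^{\beta(p)})$ clusters, and no smaller exponent is possible. In particular, the deterministic exponent is 4 (Theorems 1 and 2).
2. For interacting agents, settling for a fraction $\alpha$ of the value does not lower the deterministic exponent (Corollary 1). For non-interacting agents it lowers the exponent to at most $\beta(\alpha)$, which is asymptotically sharp at both ends of the range (Theorems 3 and 4). We do not determine the exact exponent for intermediate fractions.
3. We find the exact ratio of GSA-R with $t$ clusters against the optimum with $k$ clusters, for non-interacting agents. A constant fraction requires $t=2^{\Theta(k)}$, even when cluster values are submodular (Theorems 5 and 6).

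Section 2 sets up the model. Section 3 treats exact matching, Section 4 treats fractions of the value, and Section 5 analyzes GSA-R. Section 6 gives numerical instances of the bounds.

### 1.4 Comparison to Other Nested Optimization Problems

Guarantees for hierarchical clustering usually keep $k$ clusters and allow the cost to grow. For metric radius and diameter a constant factor suffices [5], and the optimal constants are known [6]. Those arguments use the triangle inequality, which is unavailable here.

The closest work is that of Chrobak, Kenyon, Noga and Young [7]. Through an equivalence with online bidding, they show that nested *sets of facilities* can match the optimal $k$-median cost with $4k$ facilities, and that 4 is optimal. Their customers may change facility freely, so the induced partitions need not be nested. For nested *partitions*, we find that the constant 4 moves into the exponent.

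We borrow geometric bids with a random shift, and a population indexed by a product set, from [7]. In their hard instance, a good solution must contain an entire optimal solution. A good partition need not refine any optimal partition, and Lemma 5 deals with this difference.

The function $\beta$ is known from contract scheduling and multi-robot search [8], [9]. The interval estimate that ends the proof of Lemma 5 parallels the covering argument in [9]. Theorem 3 uses standard iterative rounding [10]. Section 5 uses an observation of de Bruijn and Erdős on repeated subdivision [11], together with the geometric weights familiar from tight examples for greedy facility location [12].

## 2. Problem Statement

### 2.1 Clustered TI-MDPs

Let $\mathcal N$ be a set of $N\ge2$ agents, each with a finite state space, and let $\mathcal A$ be a finite set of signals. Under the signal vector $\mathbf a\in\mathcal A^{\mathcal N}$, the joint state moves from $x$ to $x'$ with probability $\prod_nT_n(x_n'\mid x,a_n)$. The CP earns $r(x,\mathbf a)\ge0$, discounted by $\gamma\in(0,1)$. We write $[m]=\{1,\dots,m\}$.

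An *assignment* is a partition $\mathcal C$ of $\mathcal N$. It restricts the CP to signal vectors that are constant on each cluster. We fix an initial distribution and write $V(\mathcal C)$ for the optimal expected discounted reward. Let
$$V_k^*=\max_{|\mathcal C|\le k}V(\mathcal C).$$
A finer assignment allows more controls, so $V$ is nondecreasing under refinement. The common refinement of $\mathcal C$ and $\mathcal D$ is written $\mathcal C\wedge\mathcal D$.

**Definition 1.** A *splitting sequence* starts at $\mathcal C_1=\{\mathcal N\}$ and, for $t<N$, obtains $\mathcal C_{t+1}$ by dividing one cluster of $\mathcal C_t$ in two. For real $t\ge1$, $\mathcal C_t$ means $\mathcal C_{\min(\lfloor t\rfloor,N)}$.

Any list $\mathcal D_1,\mathcal D_2,\dots$ of successively finer assignments can be completed to a splitting sequence. That sequence satisfies $V(\mathcal C_t)\ge V(\mathcal D_j)$ whenever $t\ge|\mathcal D_j|$.

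**Definition 2.** A TI-MDP is *decoupled* if each $T_n$ depends on $x$ only through $x_n$, and $r(x,\mathbf a)=\sum_nr_n(x_n,a_n)$ with $r_n\ge0$.

### 2.2 Structure of Value Functions

For $w\in\mathbb R^{\mathcal N}$, write $w(S)=\sum_{n\in S}w(n)$.

**Lemma 1. Decoupled Values.** *For every decoupled system there is a finite set $\mathcal W\subset\mathbb R_{\ge0}^{\mathcal N}$ such that*
$$V(\mathcal C)=\sum_{S\in\mathcal C}f(S),\qquad f(S)=\max_{w\in\mathcal W}w(S).\tag{1}$$
*Conversely, for every $\gamma$, each function of the form (1) is, up to a positive factor, the value of a decoupled system with two signals.*

*Proof.* Let $V_S(x_S)$ be the optimal value of the agents in $S$ under a common signal, and let $f(S)$ be its mean under the initial distribution. The function $\sum_{S\in\mathcal C}V_S(x_S)$ solves the Bellman equation for $\mathcal C$, because the maximization separates over clusters. This gives the first identity.

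Now broadcast one signal to all agents, but collect rewards only from $S$. The Bellman equation of this MDP is solved by $V_S(x_S)$. Hence $f(S)=\max_\pi w_\pi(S)$, where $\pi$ ranges over the finitely many stationary deterministic broadcast policies and $w_\pi(n)$ is the expected discounted reward of agent $n$.

For the converse, index $\mathcal W$ as $(w_\sigma)$ by the binary words $\sigma$ of some length $d\ge1$, allowing repetitions. Let $Z$ exceed every entry of these vectors. Each agent starts with the empty word and records its first $d$ signals. Holding $\sigma$, agent $n$ then enters an absorbing state of reward 1 with probability $w_\sigma(n)/Z$, and otherwise an absorbing state of reward 0. All other rewards are zero.

Nothing random happens before the words are complete, so a deterministic policy simply chooses a word for each cluster. The value is (1) multiplied by $\gamma^{d+1}/((1-\gamma)Z)$. ∎

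We will often use *coverage functions*
$$f(S)=\sum_{e:\,e\cap S\ne\emptyset}\lambda_e,$$
where $e$ ranges over nonempty sets of agents and $\lambda_e\ge0$. These are monotone and submodular. They also have the form (1): each way of crediting every $\lambda_e$ to one member of $e$ defines a vector $w$.

**Lemma 2. Coupled Values.** *Let $\Phi\ge0$ be any function on assignments that is nondecreasing under refinement. Up to a positive factor, $\Phi$ is the value of a TI-MDP with two signals and a reward that is additive over agents.*

*Proof.* Each agent records its first $\lceil\log_2N\rceil$ signals. Agent 1 then reads the partition $\mathcal D$ of the agents by recorded word. It enters an absorbing state of reward 1 with probability $\Phi(\mathcal D)/Z$, where $Z>\max\Phi$, and otherwise an absorbing state of reward 0. There are no other rewards. Under $\mathcal C$, the CP can produce exactly those $\mathcal D$ that $\mathcal C$ refines, and $\mathcal D=\mathcal C$ is best. ∎

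**Remark 1.** The analysis of GSA-R in [1] treats $V$ as a sum of submodular cluster values. Additive rewards alone do not imply this. By Lemma 2, $V$ need not be a sum over clusters. By Lemma 1 with $\mathcal W=\{(1,1,0),(0,0,1)\}$, even a decoupled $f$ need not be submodular. We therefore state these properties explicitly whenever they are needed.

## 3. Solving for a Splitting Sequence

### 3.1 Algorithm Statement

Fix $p\in(0,1]$ and put $b=1+1/p$, so that $b\ge2$ and $\beta(p)=(1+p)b^p$. For each integer $\ell\ge0$, let $\mathcal P_\ell$ be an optimal assignment with at most $2^\ell$ clusters. Define
$$\mathcal R_0=\mathcal P_0,\qquad\mathcal R_\ell=\mathcal P_\ell\wedge\mathcal R_{\lfloor\ell/b\rfloor}\quad(\ell\ge1).$$

**Algorithm 1: Geometric Refinement**

1. Set $J=\lceil\log_2N\rceil$ and $I=\lceil\log_b(J+1)\rceil$.
2. Draw $\theta$ uniformly from $[0,1)$.
3. Set $\ell_I=\lfloor b^{I+\theta}\rfloor$, and $\ell_{i-1}=\lfloor\ell_i/b\rfloor$ for $i=I,\dots,0$.
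4. Complete $\mathcal R_{\ell_{-1}},\dots,\mathcal R_{\ell_I}$ to a splitting sequence.

We call $\Lambda=\{\ell_{-1},\dots,\ell_I\}$ the *path*. Since $\ell_{-1}\le b^{\theta-1}<1$, every path contains 0. Two paths that share an entry share all smaller entries.

The algorithm takes optimal assignments as input, and we make no claim of polynomial running time. In a decoupled system, an exhaustive first step of GSA-R already evaluates $f$ on all subsets. From those values, dynamic programming over subsets finds every $\mathcal P_\ell$ in $O(N3^N)$ operations.

### 3.2 Performance

**Theorem 1. Performance of Geometric Refinement.** *For every TI-MDP and every $k\ge1$, Algorithm 1 satisfies*
$$\Pr\big[V(\mathcal C_{(4k)^{\beta(p)}})\ge V_k^*\big]\ge p.$$
*With $p=1$ and the fixed choice $\theta=0$, it satisfies $V(\mathcal C_{k^4})\ge V_k^*$ for all $k$.*

The proof rests on two lemmas.

**Lemma 3. Size of the Refinements.** *For all $\ell\ge0$, $V(\mathcal R_\ell)\ge V^*_{2^\ell}$ and $|\mathcal R_\ell|\le2^{(1+p)\ell}$.*

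*Proof.* The first claim holds because $\mathcal R_\ell$ refines $\mathcal P_\ell$. The second follows by induction from $\ell+(1+p)\ell/b=(1+p)\ell$. ∎

For $j\in[J]$, let $\tau_j=(j+1)b^p$, and let $L_j(\Lambda)$ be the largest entry of $\Lambda$ that is less than $\tau_j$.

**Lemma 4. Success Probability.** *For each $j\in[J]$, $\Pr[L_j(\Lambda)\ge j]\ge p$.*

*Proof.* Downward induction, using $1+2/b\le2$, gives $\ell_i\le b^{i+\theta}<\ell_i+2$.

There is a unique integer $i$ for which $\xi=i+\theta-\log_b(j+1)$ lies in $[0,1)$. It satisfies $0\le i\le I$, and $\xi$ is uniformly distributed. If $\xi<p$, then $j+1\le b^{i+\theta}<\tau_j$, and hence $j\le\ell_i<\tau_j$. ∎

*Proof of Theorem 1.* The cases $k=1$ and $k>N$ are immediate. Otherwise let $j=\lceil\log_2k\rceil$, so that $2^{j+1}<4k$. By Lemma 3,
$$|\mathcal R_{L_j}|\le2^{(1+p)\tau_j}=2^{\beta(p)(j+1)}\le(4k)^{\beta(p)}.$$
By Lemmas 3 and 4, $V(\mathcal R_{L_j})\ge V_k^*$ with probability at least $p$.

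When $p=1$ and $\theta=0$, the path is $\{0,1,2,4,\dots,2^I\}$. Its least entry $\ell$ with $2^\ell\ge k$ satisfies $2^{\ell/2}<k$. Thus $|\mathcal R_\ell|\le2^{2\ell}<k^4$. ∎

### 3.3 Optimality of the Exponent

Algorithm 1 does nothing more than intersect optimal assignments. The next theorem shows that no splitting method has a better exponent, whatever its computational resources.

**Theorem 2. Optimality of the Exponent.** *Let $0<p\le1$, $1\le s<\beta(p)$ and $K\ge1$. There is a decoupled system with two signals and monotone submodular $f$ in which every random splitting sequence satisfies*
$$\Pr\big[V(\mathcal C_{Kk^s})\ge V_k^*\big]<p\quad\text{for some }k.$$

The agents will be the points of a product set,
$$\mathcal N=[q]\times[q^2]\times\dots\times[q^m].\tag{2}$$
Given a splitting sequence, write $\mathcal D_j=\mathcal C_{Kq^{sj}}$ for $j\in[m]$. Suppose that, for each $j$, every cluster of $\mathcal D_j$ is given an *anchor*, which may be any point of $\mathcal N$. An agent is *$j$-aligned* if it agrees with the anchor of its cluster in $\mathcal D_j$ in some coordinate $\ell\ge j$.

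**Lemma 5. Limits on Alignment.** *Let $1\le s<\beta(p)$. There are an integer $m$ and a probability distribution $\omega$ on $[m]$, depending only on $s$ and $p$, with the following property. Take any $K\ge1$, any integer $q\ge2Km^m$, any splitting sequence of (2), and any anchors. If $M\subseteq[m]$ and at least half of the agents are $j$-aligned for all $j\in M$ simultaneously, then $\omega(M)<p$.*

*Proof.* Choose $p'\in(0,p)$ with $\beta(p')>s$, and an integer $j_0\ge1$ with $s(1+2/j_0)\le\beta(p')$. Put $\Omega=\ln\frac{m+2}{j_0+1}$, where $m$ is so large that
$$\ln4+p'\ln(4m+4)<p\,\Omega.\tag{3}$$
Let $\omega(j)=\Omega^{-1}\ln\frac{j+2}{j+1}$ for $j_0\le j\le m$, and $\omega(j)=0$ otherwise. We may assume that $M$ is a nonempty subset of $\{j_0,\dots,m\}$.

Each agent that is aligned throughout $M$ has a witnessing coordinate for each $j\in M$. There are at most $m^m$ possible lists of witnesses. So there is a set $B$ of at least $N/(2m^m)$ agents with a common list $\ell:M\to[m]$, where $\ell(j)\ge j$.

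Fix $j\in M$, and let $D_j=\{\ell(i):i\in M,\ i\le j\}$. A cluster of $\mathcal D_j$ lies inside one cluster of each earlier $\mathcal D_i$. Its members in $B$ therefore agree with one another in every coordinate of $D_j$. Summing over the clusters gives
$$\frac N{2m^m}\le|B|\le Kq^{sj}\cdot N\prod_{d\in D_j}q^{-d}.$$
Since $q\ge2Km^m$, it follows that
$$\sum_{d\in D_j}d\le sj+1\le s(j+1).\tag{4}$$

List the distinct values of $\ell$ as $d_1,\dots,d_\nu$ in order of first appearance, and let $\Sigma_i=d_1+\dots+d_i$. If $\ell(j)=d_i$, then $j\le d_i$, and (4) gives $\Sigma_i\le s(j+1)$. The intervals $[j+1,j+2]$ for such $j$ therefore lie in $[\Sigma_i/s,\ d_i+2]$. Comparing logarithmic lengths and using $d_i\ge j_0$, we obtain
$$\Omega\,\omega\big(\ell^{-1}(d_i)\big)\le\ln\frac{s(d_i+2)}{\Sigma_i}\le\ln\frac{\beta(p')\,d_i}{\Sigma_i}.\tag{5}$$

For $i=1$, the right side is at most $\ln4$. For $i\ge2$, we use
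$$\max_{0\le z\le1}z^{p'}(1-z)=1/\beta(p'),$$
where the maximum is attained at $z=p'/(1+p')$. Taking $z=\Sigma_{i-1}/\Sigma_i$ bounds the right side of (5) by $p'\ln(\Sigma_i/\Sigma_{i-1})$.

These terms telescope. Since $\Sigma_1\ge1$, and $\Sigma_\nu\le4(m+1)$ by (4), we get
$$\Omega\,\omega(M)\le\ln4+p'\ln(4m+4).$$
The claim follows from (3). ∎

*Proof of Theorem 2.* Take $m$, $\omega$ and $q$ from Lemma 5, with the agents (2). For a pair $e$ of distinct agents, let $\operatorname{top}(e)$ be the largest coordinate in which they agree, or 0 if there is none. Let $f$ be the coverage function of these pairs with weights $\lambda_e=N^{-2\operatorname{top}(e)}$, realized by Lemma 1. Up to scale,
$$V(\mathcal C)=2\sum_e\lambda_e-\sum_{e\text{ inside a cluster}}\lambda_e.$$

Grouping the agents by coordinate $j$ uses $q^j$ clusters. Every internal pair then has $\operatorname{top}(e)\ge j$, so the total internal weight is less than $N^{2-2j}$. A single pair with $\operatorname{top}(e)<j$ weighs at least $N^{2-2j}$. Hence, if $V(\mathcal D_j)\ge V^*_{q^j}$, any two agents in a cluster of $\mathcal D_j$ agree in some coordinate $\ell\ge j$.

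Anchor each cluster at one of its own members, and let $M=\{j:V(\mathcal D_j)\ge V^*_{q^j}\}$. Every agent is $j$-aligned for all $j\in M$. Thus $\omega(M)<p$ for every splitting sequence. Taking expectations gives $\sum_j\omega(j)\Pr[j\in M]<p$, so the theorem holds with $k=q^j$ for some $j$. ∎

**Corollary 1. Fractions of the Value in Coupled Systems.** *Let $0<\alpha\le1$, $1\le s<4$ and $K\ge1$. There is a TI-MDP with two signals and additive reward in which every splitting sequence has $V(\mathcal C_{Kk^s})<\alpha V_k^*$ for some $k$.*

*Proof.* Start from the system of Theorem 2 with $p=1$. Set $\Phi(\mathcal C)=(2/\alpha)^i$ when $V(\mathcal C)$ is the $i$th smallest distinct value of $V$, and apply Lemma 2. Every strict shortfall in the old system becomes a ratio of at most $\alpha/2$ in the new one. ∎

## 4. Decoupled Systems

In a decoupled system, different agents can follow different paths. This turns a probability of success into a guaranteed fraction of the value.

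**Theorem 3. Deterministic Fractions of the Value.** *For $0<\alpha\le1$, every decoupled system has a splitting sequence with*
$$V(\mathcal C_{3(4k)^{\beta(\alpha)}})\ge\alpha V_k^*\quad\text{for all }k.$$

*Proof.* Use the notation of Sections 3.1 and 3.2 with $p=\alpha$. Let $w_\ell$ agree, on each cluster $S$ of $\mathcal P_\ell$, with a vector of $\mathcal W$ attaining $f(S)$. Then $w_\ell(\mathcal N)=V^*_{2^\ell}$. Moreover, $f(S)\ge w_\ell(S)$ whenever $S$ lies inside a cluster of $\mathcal P_\ell$.

Give each agent $n$ a probability vector $(z_{n,\Lambda})$ over the finitely many paths. Consider the constraints
$$\sum_{n,\Lambda}z_{n,\Lambda}\,w_{L_j(\Lambda)}(n)\ge\alpha V^*_{2^j},\qquad j\in[J].\tag{6}$$
By Lemma 4, they hold when $z_{n,\Lambda}=\Pr[\Lambda]$.

*Rounding.* Set $F_{J+1}=\mathcal N$. For $j=J,J-1,\dots,0$, keep the vectors of the agents outside $F_{j+1}$ fixed. Move the other vectors to a vertex of the polytope defined by the probability constraints and the first $j$ constraints of (6). This polytope contains the current point, so it is nonempty. Let $F_j\subseteq F_{j+1}$ be the set of agents whose vectors are not integral at that vertex.

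The vertex has at most $|F_{j+1}|+j$ positive free variables. Each free agent accounts for at least one of them, and each agent of $F_j$ for at least two. Hence $|F_j|\le j$. After the step $j=0$, every agent $n$ has a single path $\Lambda_n$.

*Assignments.* For $j\in[J]$, define $\mathcal D_j$ as follows. The agents of $F_j$ are singletons. Two other agents are together when their paths have the same value $L$ of $L_j$ and they share a cluster of $\mathcal R_L$.

Suppose two distinct agents are together in $\mathcal D_{j+1}$. They lie outside $F_{j+1}$, and hence outside $F_j$. Their paths share $L_{j+1}$ and all smaller entries, and $\mathcal R_{L_{j+1}}$ refines $\mathcal R_{L_j}$. So they are together in $\mathcal D_j$, which shows that the assignments are nested.

*Value and size.* Evaluate the $j$th constraint of (6) at the vertex chosen in step $j$. An agent outside $F_j$ contributes $w_{L_j(\Lambda_n)}(n)$, and an agent in $F_j$ contributes at most $f(\{n\})$. Each cluster of $\mathcal D_j$ is therefore worth at least the contribution of its members, and $V(\mathcal D_j)\ge\alpha V^*_{2^j}$. By Lemma 3,
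$$|\mathcal D_j|\le j+\sum_{0\le L<\tau_j}2^{(1+\alpha)L}\le3\cdot2^{\beta(\alpha)(j+1)}.$$
Complete the $\mathcal D_j$ to a splitting sequence and take $j=\lceil\log_2k\rceil$, as in Theorem 1. ∎

Let $\beta_{\rm dec}(\alpha)$ be the infimum of the exponents $s\ge1$ with the following property: for some $K$, every decoupled system has a splitting sequence with $V(\mathcal C_{Kk^s})\ge\alpha V_k^*$ for all $k$. This function is nondecreasing, and Theorem 3 gives $\beta_{\rm dec}\le\beta$.

**Theorem 4. Sharpness at Both Ends.**

*(a) Let $m\ge2$ be an integer, and let $\phi_m>1$ solve $\phi^{m-1}(\phi-1)=1$. If $\alpha>1/m$, then $\beta_{\rm dec}(\alpha)\ge\phi_m$. Consequently,*
$$\beta_{\rm dec}(\alpha)=1+(1+o(1))\,\alpha\ln(1/\alpha)\quad\text{as }\alpha\to0.$$

*(b) $\beta_{\rm dec}(\alpha)\to4$ as $\alpha\to1$.*

*Proof.* In both parts the agents $y$ form a product set, and $\mathcal W$ consists of the vectors
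$$w_{\ell,a}(y)=W_\ell\,\mathbf 1[y_\ell=a].$$
Fix a maximizing pair $(\ell,a)$ for each cluster. Its members with $y_\ell=a$ are *served at level $\ell$* and earn $W_\ell$. Its other members earn nothing.

(a) Fix $1\le s<\phi=\phi_m$ and $K\ge1$. Choose $R>1$ with $1/m+1/R<\alpha$. Let
$$k_i=\lceil q^{\phi^i}\rceil,\qquad\mathcal N=[k_1]\times\dots\times[k_m],\qquad W_\ell=R^\ell.$$
Grouping by coordinate $i$ shows that $V^*_{k_i}\ge R^iN$. Put $\mathcal D_i=\mathcal C_{Kk_i^s}$. The estimates below hold as $q\to\infty$, uniformly over splitting sequences.

For $i<m$, the fraction of agents served in $\mathcal D_i$ at levels above $i$ is at most $Kk_i^s/k_{i+1}=o(1)$.

Let $B_i$ be the set served in $\mathcal D_i$ at level exactly $i$. For $i'<i$, the members of $B_i\cap B_{i'}$ within one cluster of $\mathcal D_i$ agree in coordinates $i$ and $i'$. Hence
$$\frac{|B_i\cap B_{i'}|}N\le\frac{Kk_i^s}{k_ik_{i'}}\le\frac{Kk_m^{s-1}}{k_1}=o(1),$$
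because $(s-1)\phi^m<\phi$. Some $i$ therefore has $|B_i|/N\le1/m+o(1)$. Agents served below level $i$ earn at most $R^{i-1}$, so for large $q$,
$$V(\mathcal D_i)/V^*_{k_i}\le1/m+1/R+o(1)<\alpha.$$

For fixed $c>0$, substituting $\phi=1+c(\ln m)/m$ gives $\phi^{m-1}(\phi-1)=m^{c-1+o(1)}$. Thus $\phi_m-1\sim(\ln m)/m$. Take $m=\lfloor1/\alpha\rfloor+1$ and compare with $\beta(\alpha)-1\sim\alpha\ln(1/\alpha)$.

(b) Fix $1\le s<4$, and take $m$ from Lemma 5 with $p=1$. Put $\eta=1/(4m)$ and $\alpha=1-\eta^m$. These numbers do not depend on $K$. Given $K$, use the agents (2) with $q\ge2Km^m$, and let $W_\ell=1-\eta^\ell$. Then $V^*_{q^j}\ge(1-\eta^j)N$.

Suppose that $\mathcal D_j=\mathcal C_{Kq^{sj}}$ has value at least $\alpha V^*_{q^j}$ for every $j\in[m]$. Then $N-V(\mathcal D_j)\le2\eta^jN$. Every agent earns at most 1, and an agent not served at a level $\ell\ge j$ earns at most $1-\eta^{j-1}$. So $\mathcal D_j$ has at most $2\eta N=N/(2m)$ agents of the latter kind.

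Anchor each cluster with pair $(\ell,a)$ at a point whose $\ell$th coordinate is $a$. At least half of the agents are then $j$-aligned for all $j\in[m]$. Lemma 5 gives $\omega([m])<1$, a contradiction. Hence $\beta_{\rm dec}(\alpha)\ge s$. ∎

**Remark 2.** In part (b), regard each $w\in\mathcal W$ as a facility at distance $2-w(n)$ from agent $n$, and let all other distances be 2. This is a metric, and the median cost of an assignment is $2N-V$. Theorem 1 uses only monotonicity under refinement. So 4 is also the exact exponent for matching the optimal metric $k$-median cost by nested partitions, with centers drawn from a given facility set.

## 5. Greedy Clustering

GSA-R produces the splitting sequence $(\widehat{\mathcal C}_t)$ in which every split maximizes the increase in $V$. Throughout this section the system is decoupled. For integers $k\ge3$ and $t\ge2$, write $t=2^h(1+u)$ with $h=\lfloor\log_2t\rfloor$, and define
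$$\rho(t,k)=1-\Big(1-\frac2k\Big)\Big(1-\frac1k\Big)^{h-1}\Big(1-\frac uk\Big).$$

### 5.1 Error Analysis

**Theorem 5. Exact Ratio of GSA-R.** *Every decoupled system satisfies $V(\widehat{\mathcal C}_t)\ge\rho(t,k)V_k^*$. For every $t\ge2$, $k\ge3$ and $\varepsilon>0$, some decoupled system with two signals has $V(\widehat{\mathcal C}_t)<(\rho(t,k)+\varepsilon)V_k^*$, however ties are broken.*

In particular, $\rho(k,k)=(\log_2k+O(1))/k$, whereas a single cluster already guarantees $1/k$. For fixed $\alpha\in(0,1)$, the least $t$ that guarantees $\alpha V_k^*$ satisfies
$$\log_2t=k\ln\frac1{1-\alpha}+O_\alpha(1).$$
Since $\rho<1$, no number of clusters depending only on $k$ guarantees the full value.

The following lemma shows that doubling the number of clusters closes a $1/k$ fraction of the gap $\Delta_t=V_k^*-V(\widehat{\mathcal C}_t)$.

**Lemma 6. Progress per Doubling.** *If $0\le i\le t$ and $t+i\le N$, then $\Delta_{t+i}\le\big(1-\frac i{tk}\big)\Delta_t$.*

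*Proof.* Let
$$g(U)=\max_{X\subseteq U}\big[f(X)+f(U\setminus X)-f(U)\big].$$
Since $f$ is subadditive, this is the best gain from splitting $U$, and it is zero for a singleton.

Let $O_1,\dots,O_k$ be the optimal clusters, some possibly empty, with maximizing vectors $w_1,\dots,w_k$. If $w$ attains $f(U)$, then taking $X=U\cap O_j$ gives
$$g(U)\ge w_j(U\cap O_j)-w(U\cap O_j).$$
Summing over $j$ and over $U\in\widehat{\mathcal C}_t$ yields $k\sum_Ug(U)\ge\Delta_t$.

Order these $t$ gains as $g_1\ge\dots\ge g_t$. Just before the $j$th subsequent split, at least one of the first $j$ clusters in this order is still intact. That split therefore gains at least $g_j$. The next $i$ splits together gain at least $(i/t)\sum_Ug(U)\ge i\Delta_t/(tk)$. ∎

*Proof of Theorem 5.* The guarantee is immediate if $t>N$. Otherwise, note that the first split is optimal. Keeping the two best of the $k$ optimal clusters, and adding all other agents to one of them, gives $V_2^*\ge(2/k)V_k^*$. Thus $\Delta_2\le(1-2/k)V_k^*$. Apply Lemma 6 to $h-1$ full doublings and then to $u2^h$ further splits.

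*Construction.* Fix $\kappa\in(1/k,1/2)$ and $H=h+2$. Define
$$c_0=\kappa,\qquad c_d=1-(1-2\kappa)(1-\kappa)^{d-1}\quad(1\le d\le H).$$
Let $\delta_0=c_0$, let $\delta_d=c_d-c_{d-1}$ for $1\le d\le H$, and let $\delta_{H+1}=1-c_H$. Then $\delta_0=\delta_1>\delta_2>\dots>\delta_H>0$. For $0\le d<H$,
$$\delta_{d+1}>\frac{1-c_d}k,\qquad\frac2k<c_{d+1}\le2c_d,\tag{7}$$
and the last inequality is strict when $d\ge1$.

There is one agent for each *color* in $[k]$, *location* in $\{0,1\}^H$, and *rank* $d\in\{0,\dots,H+1\}$. Its mass is $\delta_d/(k2^H)$, so the total mass is 1. For a binary word $v$, let $U_v$ be the set of agents whose locations begin with $v$. The set $\mathcal W$ has two kinds of vectors.

- For each color, one vector gives each agent of that color its mass, and gives the others zero.
- For each word $v$ with $|v|\le H$, the vector $w_v$ vanishes outside $U_v$. Inside $U_v$, it gives an agent its mass if its rank is at most $|v|$, and $\eta$ times its mass otherwise.

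Grouping by color gives $V_k^*\ge1$.

*The best split of $U_v$.* Let $d=|v|<H$. The best value after splitting $U_v$ is
$$\max_{w,w'\in\mathcal W}\sum_{n\in U_v}\max\{w(n),w'(n)\}.$$
At $\eta=0$, the sum is the mass covered by the two vectors. Measured as a fraction of the mass $2^{-d}$ of $U_v$, single vectors cover the following.

- A color covers $1/k$.
- A word extending $v$ by $j\ge1$ bits covers $2^{-j}c_{d+j}$.
- A prefix of $v$ covers only agents of rank at most $d$. These make up $c_d$, and $v$ itself covers all of them.
- Any other word covers nothing.

The pair $\{w_{v0},w_{v1}\}$ covers $c_{d+1}$. By (7), a color or a longer extension covers less than $c_{d+1}/2$. So every other pair without a prefix of $v$ covers less than $c_{d+1}$.

Now suppose a pair contains a prefix of $v$. Among the agents of rank above $d$, its partner covers either nothing, or $(1-c_d)/k$, or
$$2^{-j}(c_{d+j}-c_d)\le j2^{-j}\delta_{d+1}.$$
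Each of these is less than $\delta_{d+1}$, so this pair also covers less than $c_{d+1}$.

Hence $\{w_{v0},w_{v1}\}$ is the unique best pair at $\eta=0$, and it remains so for small $\eta>0$. Every agent of $U_v$ then has positive weight under exactly one of these two vectors. The unique best split is therefore $\{U_{v0},U_{v1}\}$.

*The greedy run.* The same list and (7) give $f(U_v)=2^{-d}c_d+O(\eta)$ for $d=|v|\le H$. For $d<H$, the best split of $U_v$ gains $2^{-d}\delta_{d+1}+O(\eta)$, which is strictly decreasing in $d$ when $\eta$ is small. So GSA-R splits the sets $U_v$ in order of word length. At time $t$ it has split all those with $|v|<h$, and a fraction $u$ of those with $|v|=h$. Thus
$$V(\widehat{\mathcal C}_t)=c_h+u\delta_{h+1}+O(\eta)=1-(1-2\kappa)(1-\kappa)^{h-1}(1-u\kappa)+O(\eta).$$
Choose $\kappa$ close to $1/k$, then choose $\eta$ small, and apply Lemma 1. ∎

### 5.2 Submodular Cluster Values

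For submodular $f$, the successive gains of GSA-R diminish [1]. The exponential cost nevertheless remains.

**Theorem 6. GSA-R under Submodularity.** *For every $t\ge2$, $k\ge3$ and $\varepsilon>0$, there is a decoupled system with two signals and monotone submodular $f$ in which, however ties are broken,*
$$V(\widehat{\mathcal C}_t)\le\Big(\frac{1+\log_2t}k+\varepsilon\Big)V_k^*.$$

*Proof.* Let $H=h+2$. For each $z\in\{0,1\}^H$, create a group $e_z$ of $k+H$ new agents. Locate $k$ of them at $z$, and one at each word that differs from $z$ in one bit. Let $f_0$ be the coverage function of these groups, each with weight $2^{-H}$. Define $U_v$ as before, and let $d=|v|$.

The set $U_v$ meets $e_z$ exactly when the first $d$ bits of $z$ differ from $v$ in at most one position. Hence $f_0(U_v)=(d+1)2^{-d}$. Only the $2^{H-d}$ groups whose index begins with $v$ have more than one member in $U_v$. So no split of $U_v$ gains more than $2^{-d}$ under $f_0$. For $d<H$, the split $\{U_{v0},U_{v1}\}$ gains exactly this amount.

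To remove ties, let $f_1$ be the coverage function of all pairs of agents. A pair has weight $N^{-2c}$, where $c$ is the length of the longest common prefix of its two locations. The $f_1$-gain of a split is the weight of the pairs it separates. For $d<H$, only $\{U_{v0},U_{v1}\}$ separates every pair in $U_v$ with $c=d$. The other pairs in $U_v$ together weigh less than one such pair. This split is therefore the unique best one for $f_1$.

Let $f=f_0+\eta f_1$, which is again a coverage function. For small $\eta>0$, GSA-R splits the sets $U_v$ in order of word length, so
$$V(\widehat{\mathcal C}_t)=h+1+u+O(\eta)\le1+\log_2t+O(\eta).$$
Spreading every group over all $k$ clusters gives $V_k^*\ge k$. ∎

**Remark 3.** A small last gain is suggested in [1] as a stopping criterion. It does not certify that the value is near optimal. In the system above with $t=k$, the last gain is an $O(k^{-2})$ fraction of $V_k^*$, while nearly all of $V_k^*$ is still missing. Lemma 6 with $i=1$ gives a valid certificate for $t<N$:
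$$V_k^*\le V(\widehat{\mathcal C}_t)+tk\big(V(\widehat{\mathcal C}_{t+1})-V(\widehat{\mathcal C}_t)\big).$$

## 6. Examples

### 6.1 Greedy Splitting versus Geometric Refinement

Take $k=64$. Theorem 5 gives the following exact worst cases, rounded to three places.

| Clusters used by GSA-R | $2^6$ | $2^{15}$ | $2^{42}$ |
|---|---|---|---|
| Guaranteed fraction of $V^*_{64}$ | 0.105 | 0.223 | 0.492 |

By contrast, the deterministic version of Algorithm 1 attains the full value in every TI-MDP by the time it reaches $\mathcal R_8$. That assignment has at most $2^{1+2+4+8}=2^{15}$ clusters.

### 6.2 Exponents

The first row below is the exact exponent for success probability $\alpha$, and also the upper bound for a fraction $\alpha$ in decoupled systems. The second row is the lower bound on $\beta_{\rm dec}$ from Theorem 4.

| $\alpha$ | $1/10$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|---|
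| $\beta(\alpha)$ | 1.398 | 1.869 | 2.598 | 4 |
| Lower bound on $\beta_{\rm dec}(\alpha)$ | 1.184 | 1.324 | 1.465 | 4 |

## 7. Conclusion

A planner who can only split clusters can match every optimal $k$-cluster assignment with $k^4$ clusters, and no smaller exponent is possible. Allowing success with probability $p$ changes the exponent to exactly $(1+p)^{1+p}/p^p$. Accepting a fraction of the value lowers the exponent for decoupled systems, but not for general ones. Greedy splitting can need exponentially many clusters, because in the worst case each doubling recovers only a $1/k$ share of the missing value.

Two questions remain open. One is the exact value of $\beta_{\rm dec}(\alpha)$ for $0<\alpha<1$. The other is whether the exponent 4 persists when the agents' state spaces, as well as the set of signals, have bounded size.
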